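\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\dg}{\operatorname{dg}}

\begin{document}

\title{Cooperation in Load Balancing Games with Steep Delays: Anything Goes Short of Unanimity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many users split their traffic over a network. Each minimizes a weighted average of all users' costs, with positive weight on its own. We determine how the costs at a unique equilibrium can depend on these weights, up to uniform approximation on any compact set of weights. There is exactly one restriction: when all users hold the same weights, the equilibrium is optimal for those weights. Every continuous dependence that obeys it is approximated by a load balancing network whose finite-cost equilibrium is unique throughout the set. The link costs can be taken from any scale-invariant family of convex delays that has unbounded elasticity and a member with positive initial slope, such as weighted M/M/1 delays. The effect of adding links can be prescribed at the same time. Hence the Braess paradox and the paradox in cooperation can be arbitrarily severe, with unique equilibria, wherever the users are not unanimous. If non-atomic users are also present, then with linear and exponential link costs the costs of the atomic users obey no restriction beyond continuity. The characterization fails for bounded elasticity and for parallel links. For the latter we find the exact price of anarchy when no user weights another above itself.
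\end{abstract}

\section{Introduction}

In the routing game of Orda, Rom and Shimkin \cite{orda}, each of finitely many users splits a fixed demand over the paths of a network so as to minimize its own cost. The equilibrium is unique on parallel links \cite{orda} but not in general \cite{bhaskar}, and the conditions for uniqueness among selfish users are by now well understood \cite{ht,harks26a,harks26b}. Azad, Altman and El-Azouzi \cite{azad} gave each user a \emph{degree of cooperation}, that is, a vector of weights on the costs of all users, and asked how it affects performance. They plotted equilibrium costs against the weights for small parallel-link and load balancing networks and found two paradoxes. Added capacity can hurt cooperating users, and a user can lower its own cost by caring more for the others. They saw the second effect, the \emph{paradox in cooperation}, only together with multiple equilibria.

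Later work has produced further examples and worst-case bounds. The closest to ours is that of Azad and Musacchio \cite{am}, who showed that the gain from unilateral altruism in load balancing, measured at the altruist's best equilibrium, is unbounded. For selfish users, Kameda and Pourtallier \cite{kp} had already shown that the Braess paradox in load balancing is unbounded. For non-atomic users who all internalize a fraction $\beta$ of the delay that they cause, Chen and Kempe \cite{ck} bounded the price of anarchy by $1/\beta$. Unequal altruism among such users can do harm \cite{brown,hill}. Bounds for unsplittable traffic appear in \cite{ckks,rahn}. These results do not say which curves of cost against cooperation are possible.

In this work we answer that question for networks with a unique equilibrium, up to uniform approximation. We allow any number $I\ge2$ of users and any compact set of weight matrices in which every user gives itself positive weight.

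Firstly, we show that there is only one law (Theorem~\ref{thm:main}). If the users are \emph{unanimous}, meaning that they all hold the same weights, then they form a team and reach its optimum. Every continuous map from weights to costs that is consistent with this fact is approximated by a load balancing network. The same holds jointly for a sequence of networks obtained by adding one link at a time. The users have separate sources and a common destination, paths have at most three links, and weighted M/M/1 delays suffice. The statement is modelled on the Sonnenschein--Mantel--Debreu theorem, by which aggregate excess demand has no properties beyond the obvious ones (see \cite{debreu}).

Secondly, we deduce that the paradoxes of \cite{azad} do not need multiple equilibria and can be of any size. We also find that the bound of \cite{ck} has no counterpart for atomic users in load balancing, however close they are to full cooperation.

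Thirdly, we examine the hypotheses. In the presence of non-atomic users even the one law disappears (Theorem~\ref{thm:mixed}). Further laws appear if the link costs have bounded elasticity, or if the links are parallel (Proposition~\ref{prop:bounded} and Theorem~\ref{thm:parallel}).

The construction starts from an effect used in \cite{kp,am}: a nearly saturated link can have negligible delay and a substantial marginal cost. We show that chains of such links multiply marginal costs by an almost arbitrary function of the weights, and we let many chains compete for one unit of traffic. Uniqueness is proved by a quantitative form of the comparison of two equilibria along cycles \cite{orda,bhaskar,ht}.

Section~\ref{sec:model} gives the model. Section~\ref{sec:role} states the main theorem and derives the paradoxes, and Sections~\ref{sec:chains} and~\ref{sec:unique} prove it. Section~\ref{sec:mixed} treats mixed equilibria. Section~\ref{sec:limits} treats bounded elasticity and parallel links, and Section~\ref{sec:conclusion} concludes.

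\section{System model}\label{sec:model}

Users $1,\dots,I$ share a finite directed network, and $I\ge2$ except in Section~\ref{sec:mixed}. User $i$ splits a demand $r^i>0$ over the simple paths from its source to a common destination $d$. Its flow on link $l$ is $f^i_l$. We write $\bff_l=(f_l^1,\dots,f_l^I)$ and $f_l=\sum_if^i_l$. The cost of user $i$ is
\[
J^i(\bff)=\sum_l f^i_l\,T_l(f_l),
\]
and $J=(J^1,\dots,J^I)$ is the \emph{cost vector}. We write $\|\cdot\|$ for the maximum norm, $\one$ for the all-ones vector, $\mathbf e_k$ for the unit vectors and $\bS$ for the probability simplex in $\mathbb R^I$.

A network is a \emph{load balancing network} if every link that lies on paths of two different users ends at $d$. Thus the users reach shared servers through private links.

As in \cite{orda,azad}, link costs are of \emph{type B}.

\begin{assumption}
Each $T_l:[0,\infty)\to(0,\infty]$ is continuous, with $T_l(0)<\infty$. Where it is finite, it is strictly increasing, convex and continuously differentiable.
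\end{assumption}

\begin{definition}
A \emph{family} is a set $\cT$ of type-B functions that contains a function with $T'(0)>0$ and is closed under the changes of units $T(x)\mapsto aT(bx)$, $a,b>0$. It is \emph{steep} if the elasticity $xT'(x)/T(x)$ is unbounded over $T\in\cT$ and $x$ with $T(x)<\infty$.
\end{definition}

The weighted M/M/1 delays $a/(C-x)$, infinite for $x\ge C$, form a steep family. So do the exponentials $ae^{bx}$, and the type-B polynomials with nonnegative coefficients and unrestricted degree.

\subsection{Nash equilibrium}

\begin{definition}
A \emph{cooperation matrix} $A$ has rows $\alpha^1,\dots,\alpha^I\in\bS$ with $\alpha^i_i>0$. The operating cost of user $i$ is $\hat J^i=\alpha^i\cdot J$. An \emph{equilibrium} is a flow of finite cost at which no user can lower its operating cost by changing its own flow. The matrix is \emph{unanimous} if all its rows equal one vector $\lambda$, and it is then denoted by $U_\lambda$.
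\end{definition}

Here $\alpha^i_i$ is the weight that user $i$ puts on itself, so the identity matrix describes selfish users. For a unanimous matrix, all entries of $\lambda$ are positive. We write $\dg A=(\alpha^1_1,\dots,\alpha^I_I)$. Uniqueness always refers to the flows $f^i_l$ of all users on all links.

The function $\hat J^i$ is convex in the flow of user $i$, with marginal costs
\begin{equation}\label{eq:K}
K^i_l=\alpha^i_i\,T_l(f_l)+(\alpha^i\cdot\bff_l)\,T_l'(f_l).
\end{equation}
Hence a flow $\bff$ of finite cost is an equilibrium if and only if
\begin{equation}\label{eq:VI}
\sum_lK^i_l\,(g^i_l-f^i_l)\ge0
\end{equation}
for all $i$ and all feasible flows $\mathbf g$. Equivalently, each user $i$ uses only paths that are shortest for the lengths $K^i_l$. A variational inequality with a continuous map on a nonempty compact convex subset of Euclidean space has a solution \cite{hs}. So an equilibrium exists when all link costs are finite everywhere.

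\section{The role of cooperation}\label{sec:role}

Fix a compact set $\cA$ of cooperation matrices and an integer $m\ge0$. The case $m=0$ concerns a single network.

\begin{definition}\label{def:real}
Maps $\Phi_0,\dots,\Phi_m:\cA\to[0,\infty)^I$ are \emph{realizable} if for every $\varepsilon>0$ there are networks $G_0,\dots,G_m$, with the same users and demands, such that:
\begin{itemize}
\item each network after $G_0$ is the previous one with one link added;
\item for every $t$ and every $A\in\cA$, the network $G_t$ has exactly one equilibrium, and its cost vector is within $\varepsilon$ of $\Phi_t(A)$.
\end{itemize}
\end{definition}

The networks and demands may depend on the maps and on $\varepsilon$, but not on $A$.

\begin{thm}\label{thm:main}
Let $\cT$ be a steep family. For continuous maps $\Phi_0,\dots,\Phi_m:\cA\to[0,\infty)^I$ the following are equivalent.
\begin{enumerate}
\item[(a)] They are realizable by networks with type-B costs.
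\item[(b)] They are realizable by load balancing networks with costs in $\cT$ and at most three links on every path.
\item[(c)] For all $U_\lambda\in\cA$, all $B\in\cA$ and all $u\le t$,
\begin{equation}\label{eq:law}
\lambda\cdot\Phi_t(U_\lambda)\le\lambda\cdot\Phi_u(B).
\end{equation}
\end{enumerate}
In particular, if $\cA$ contains no unanimous matrix, then all continuous maps are realizable.
\end{thm}

\begin{IEEEproof}[Proof that (b) implies (a) and (a) implies (c)]
The first implication is trivial. For the second, take networks as in Definition~\ref{def:real}. A flow that minimizes $\lambda\cdot J$ in $G_t$ exists and has finite cost. It is an equilibrium for $U_\lambda$, hence the only one. The equilibrium of $G_u$ for $B$ is feasible in $G_t$. So \eqref{eq:law} holds up to $2\varepsilon$, for every $\varepsilon$.
\end{IEEEproof}

We prove that (c) implies (b) in Sections~\ref{sec:chains} and~\ref{sec:unique}. In the corollaries below, all networks are as in (b), all equilibria concerned are unique, and $R>1$ is arbitrary.

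\subsection{Cost against cooperation}

The experiments of \cite{azad} have two users, and user 1 puts weight $\alpha$ on user 2. In the asymmetric case user 2 is selfish. In the symmetric case user 2 puts weight $\alpha$ on user 1.

\begin{corollary}
Let $1/2\le\bar\alpha<1$. In the asymmetric case, every continuous curve $[0,\bar\alpha]\to[0,\infty)^2$ is realizable as $\alpha\mapsto(J^1,J^2)$. In the symmetric case, such a curve is realizable if and only if the sum of its coordinates attains its minimum at $\alpha=1/2$.
\end{corollary}

\begin{IEEEproof}
The only unanimous matrix that occurs is the symmetric one with $\alpha=1/2$.
\end{IEEEproof}

\begin{corollary}\label{cor:harm}
Let $A$ be neither unanimous nor the identity. There is a network in which selfish routing has total cost within a factor $1+1/R$ of the optimum, while under $A$ every user pays more than $R$ times its selfish cost.
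\end{corollary}

\begin{IEEEproof}
Prescribe $2R\one$ at $A$, and $\one$ at the identity and at $U_{\one/I}$. The unique equilibrium for $U_{\one/I}$ minimizes the total cost. Take $\varepsilon$ small.
\end{IEEEproof}

This applies, for instance, when every user values each other user's cost at $99\%$ of its own.

\subsection{Braess-like paradox}

\begin{corollary}
Let $\cA_+$ and $\cA_-$ be disjoint compact sets of cooperation matrices, with no unanimous matrix in $\cA_+$. There is a network in which adding one link multiplies every user's cost by more than $R$ for all $A\in\cA_+$, and divides it by more than $R$ for all $A\in\cA_-$.
\end{corollary}

\begin{IEEEproof}
Take $\Phi_0=2R\one$. Take $\Phi_1=4R^2\one$ on $\cA_+$ and $\Phi_1=\one$ on $\cA_-$. Then \eqref{eq:law} holds.
\end{IEEEproof}

\subsection{Paradox in cooperation}

\begin{corollary}
Let two users put weights $a_1,a_2\in[0,0.49]$ on each other. There is a network with the following properties throughout this range. A user who alone raises its weight by at least $0.01$ divides its own cost by more than $R$. If both raise their weights by the same amount, at least $0.01$, then both costs are multiplied by more than $R$.
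\end{corollary}

\begin{IEEEproof}
No matrix in this range is unanimous. Prescribe $(e^{M(2a_2-a_1)},e^{M(2a_1-a_2)})$ with $e^{M/100}>R$, and take $\varepsilon$ small.
\end{IEEEproof}

This reverses the prisoner's dilemma: cooperating pays for each user separately and harms both together.

\section{Chains of saturated servers}\label{sec:chains}

We first work with an idealized system. Servers are arranged in a tree and all but the leaves are full. One extra unit of traffic arrives at the root. To make room, some user must move traffic from the root to a child, some user must move traffic onward from that child, and so on down to a leaf.

A \emph{labelled tree} is a finite rooted tree with the following data.
\begin{itemize}
\item Each node $n$ has a vector $s_n\in(0,\infty)^I$, which describes the mix of traffic at that server.
\item Each arc $e=(n,n')$, from parent to child, has an owner $i(e)\in\{1,\dots,I\}$ and a delay $c_e\ge0$. If $n'$ is a leaf then $c_e>0$.
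\item The arcs out of the root are numbered $0,\dots,m$. At \emph{stage} $t$, those numbered above $t$ are closed. All other arcs are open.
\end{itemize}
A leaf $v$ is \emph{available} if all arcs on the path to it are open. Its \emph{outcome} is $z_v=\sum_ec_e\mathbf e_{i(e)}$, summed over this path. Put $\pi_v=0$ and define $\pi$ backwards along the path by
\begin{equation}\label{eq:price}
(\alpha^i\cdot s_n)\,\pi_n=\alpha^i_ic_e+(\alpha^i\cdot s_{n'})\,\pi_{n'},\quad i=i(e).
\end{equation}
The value at the root is the \emph{price} $\Pi_v(A)>0$. Section~\ref{sec:unique} will show that the extra unit goes to the cheapest available leaves.

\subsection{Relays}

A \emph{relay} $(i,j,s)$ consists of two consecutive arcs of zero delay, the first owned by $i$ and the second by $j$. Its middle node has vector $s$ and its end nodes have vector $\one$. Since $\alpha^i\cdot\one=1$, equation \eqref{eq:price} shows that a relay multiplies the price by $(\alpha^i\cdot s)/(\alpha^j\cdot s)$.

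A \emph{chain} with outcome $z\in(0,\infty)^I$ is a sequence of relays followed by $I$ arcs. These last arcs have owners $1,\dots,I$ and delays $z_1,\dots,z_I$, and their nodes have vector $\one$. We use trees of the following form. The root and its children have vector $\one$, the arcs between them have owner 1 and zero delay, and chains hang from the children. The price of a chain is then
\begin{equation}\label{eq:chain}
(\dg A\cdot z)\prod_{\text{relays }(i,j,s)}\frac{\alpha^i\cdot s}{\alpha^j\cdot s}.
\end{equation}
For a unanimous matrix the product equals $1$, in agreement with \eqref{eq:law}.

\emph{Numerical example:} Take two users in the symmetric case, $m=0$, and two chains. The first has outcome $(1,1)$ and no relays. The second has outcome $(100,100)$, twenty relays $(1,2,(1,3))$ and five relays $(2,1,(1,99))$. The ratio of the second price to the first is
\[
100\Big(\frac{1+2\alpha}{3-2\alpha}\Big)^{20}\Big(\frac{99-98\alpha}{1+98\alpha}\Big)^{5}.
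\]
At $\alpha=0,\frac14,\frac12$ it is about $273$, $0.78$ and $100$. So each user pays $1$ when both are selfish, $100$ at $\alpha=\frac14$, and $1$ again at $\alpha=\frac12$.

\begin{lemma}\label{lem:dense}
Every continuous function on $\bS$ is a uniform limit of finite sums $\sum_k\pm\log(x\cdot s_k)$ with positive vectors $s_k$.
\end{lemma}

\begin{IEEEproof}
The limits form a closed additive group $\mathcal G$. Fix $c\in\mathbb R^I$ and $n\ge1$, and put $y=c\cdot x$. For small $h>0$ and $0\le j\le n$, the vector $\one+jhc$ is positive and $x\cdot(\one+jhc)=1+jhy$. So $\mathcal G$ contains the finite difference
\begin{multline*}
\sum_{j=0}^n(-1)^{n-j}\binom nj\log(1+jhy)\\
=(-1)^{n-1}(n-1)!\,h^ny^n+O(h^{n+1}),
\end{multline*}
where the error is uniform on $\bS$. Given $a\in\mathbb R$, multiply by the integer nearest to $(-1)^{n-1}a/((n-1)!\,h^n)$ and let $h\to0$. This gives $a(c\cdot x)^n\in\mathcal G$. Powers of linear forms span the polynomials on $\bS$, including the constant $\one\cdot x$. The Weierstrass theorem completes the proof.
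\end{IEEEproof}

The relays $(i,j,s)$ and $(j,i,s)$ supply both signs. Therefore, for any continuous functions $g_{ij}$ on $\bS$, the logarithm of the product in \eqref{eq:chain} can be made uniformly close to
\begin{equation}\label{eq:gain}
\sum_{i<j}\big(g_{ij}(\alpha^i)-g_{ij}(\alpha^j)\big).
\end{equation}

\subsection{Selecting an outcome}

Functions of the form \eqref{eq:gain} can recognize any matrix that is not unanimous. Let $\rho(x,y)=\|x-y\|^{1/2}$. For a matrix $B$ with rows $\beta^i$, let $\Gamma_B(A)$ be the sum \eqref{eq:gain} with
\[
g_{ij}(x)=\tfrac12\big(\rho(x,\beta^j)-\rho(x,\beta^i)\big).
\]
It is jointly continuous in $(A,B)$. Put
\[
D(A)=\Gamma_A(A)=\sum_{i<j}\rho(\alpha^i,\alpha^j).
\]

\begin{lemma}\label{lem:peak}
We have $\Gamma_B(A)\le D(A)$. If equality holds and $A$ is not unanimous, then $B=A$.
\end{lemma}

\begin{IEEEproof}
We have $\rho(x,z)\le\rho(x,y)+\rho(y,z)$, strictly unless $x=y$ or $y=z$. The $(i,j)$ term of $\Gamma_B(A)$ is the average of
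\[
\rho(\alpha^i,\beta^j)-\rho(\alpha^j,\beta^j)\quad\text{and}\quad\rho(\alpha^j,\beta^i)-\rho(\alpha^i,\beta^i).
\]
So it is at most $\rho(\alpha^i,\alpha^j)$. If $\alpha^i\ne\alpha^j$, equality forces $\beta^i=\alpha^i$ and $\beta^j=\alpha^j$. If $A$ is not unanimous, every row differs from some other row.
\end{IEEEproof}

\begin{proposition}\label{prop:select}
Let $\Phi_0,\dots,\Phi_m$ be continuous and satisfy \eqref{eq:law}, and let $\varepsilon>0$. There is a labelled tree such that, for every stage $t$ and every $A\in\cA$, each cheapest available leaf $v$ has $\|z_v-\Phi_t(A)\|<2\varepsilon$.
\end{proposition}

\begin{IEEEproof}
We first make \eqref{eq:law} strict, using the quadratic scoring rule \cite{brier}. Define $\psi(A)\in[0,\infty)^I$ by $\psi_k(A)=\sum_i\|\alpha^i-\mathbf e_k\|_2^2$. Then
\[
\lambda\cdot\psi(A)=\sum_i\|\alpha^i-\lambda\|_2^2+I(1-\|\lambda\|_2^2),
\]
which is minimal only at $A=U_\lambda$. Replace $\Phi_t$ by $\Phi_t+\zeta\psi+\zeta(m+1-t)\one$, with $\zeta>0$ so small that no value moves by more than $\varepsilon$. The new maps are positive, and \eqref{eq:law} is strict unless $(u,B)=(t,U_\lambda)$. It suffices to approximate the new maps within $\varepsilon$.

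For $M>0$ put
\[
\ell_{u,B}(A)=\log\big(\dg A\cdot\Phi_u(B)\big)-M(u+1)\Gamma_B(A).
\]
For $u\le t$ we have $\ell_{u,B}(A)-\ell_{t,A}(A)=MX+Y$, where
\begin{align*}
X&=(t-u)D(A)+(u+1)\big(D(A)-\Gamma_B(A)\big)\ge0,\\
Y&=\log\frac{\dg A\cdot\Phi_u(B)}{\dg A\cdot\Phi_t(A)}.
\end{align*}
Let $Z$ be the compact set of all $(u,t,A,B)$ with $u\le t$, $A,B\in\cA$ and $\|\Phi_u(B)-\Phi_t(A)\|\ge\varepsilon$. On $Z$ we have $(u,B)\ne(t,A)$. So if $X=0$ at a point of $Z$, then $A$ is unanimous by Lemma~\ref{lem:peak}, and $Y>0$ by strictness. The open sets $\{MX+Y>0\}$ thus cover $Z$, and they increase with $M$. By compactness there are $M$ and $\gamma>0$ such that
\begin{equation}\label{eq:margin}
\ell_{u,B}(A)-\ell_{t,A}(A)\ge4\gamma\quad\text{on }Z.
\end{equation}

By uniform continuity there is a finite set $\mathcal B\subseteq\cA$ such that, for all $t$ and $A\in\cA$, some $B\in\mathcal B$ has $\ell_{t,B}(A)\le\ell_{t,A}(A)+\gamma$. For each $u$ and each $B\in\mathcal B$, hang a chain with outcome $\Phi_u(B)$ from child $u$ of the root. The function $-M(u+1)\Gamma_B$ has the form \eqref{eq:gain}. So we can choose the relays to make the logarithm of the price lie within $\gamma$ of $\ell_{u,B}$ on $\cA$.

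If chain $(u,B)$ is cheapest among those available at stage $t$ for the matrix $A$, then $u\le t$ and $\ell_{u,B}(A)\le\ell_{t,A}(A)+3\gamma$. By \eqref{eq:margin}, $(u,t,A,B)\notin Z$.
\end{IEEEproof}

\section{Existence and uniqueness of equilibrium}\label{sec:unique}

We now turn a labelled tree into an actual network. Full servers are modelled by the following functions.

\begin{lemma}\label{lem:wall}
Let $\cT$ be steep and $C,b,\tau>0$. There is $T\in\cT$ with $T'(C)=b$ and $T(C)\le\tau$. If some member of $\cT$ takes the value $\infty$, we may also require $T(C+\tau)=\infty$.
\end{lemma}

\begin{IEEEproof}
Choose $T_0\in\cT$ and a point $x_0$ at which its elasticity is at least $Cb/\tau$. Take $T(x)=aT_0(x_0x/C)$, with $a$ chosen so that $T'(C)=b$. If $T_0$ first becomes infinite at $\xi$, then $\log T_0(x)\to\infty$ as $x\uparrow\xi$. Its elasticity is then unbounded near $\xi$, so $x_0$ can be taken with $\xi C/x_0\le C+\tau$.
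\end{IEEEproof}

We shall often use the following consequence of convexity:
\begin{equation}\label{eq:slack}
(C-x)\,T'(x)\le T(C)\qquad(0\le x\le C).
\end{equation}

\subsection{The network}

Given a labelled tree and a large number $H$, build $G_m$ as follows.
\begin{itemize}
\item Each tree node $n$ is a node of the network, joined to $d$ by a \emph{server link}, also denoted by $n$.
\item For each user $i$ and each $n$, an \emph{access link} with nominal flow $Hs_n^i$ goes from the source of $i$ to $n$.
\item Each arc $e=(n,n')$ gives a new node, its \emph{dispatcher}. An access link with nominal flow $2$ goes to it from the source of $i(e)$. Two \emph{dispatch links} leave it. One goes to $n$ and has target delay $0$. The other, the \emph{forward link}, goes to $n'$ and has target delay $c_e$.
\end{itemize}
Write $C_a$ for the nominal flow of access link $a$. The demand of a user is the sum of $C_a$ over its access links. The nominal load of a server $n$ with $o_n$ children is
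\[
C_n=H\,\one\cdot s_n+2o_n+
\begin{cases}-1&\text{if $n$ is the root,}\\ 3&\text{if $n$ is a leaf,}\\ 0&\text{otherwise.}\end{cases}
\]
The network $G_t$ is obtained by deleting the forward links of the arcs closed at stage $t$. Each $G_t$ is an acyclic load balancing network whose paths have at most three links. Let $L$ be the number of links of $G_m$, let $N$ be the number of servers, and let $\bar c=1+\max_ec_e$.

The link costs are taken from $\cT$. They depend on parameters $\eta\in(0,1]$, $H$ and $\Lambda$, which are chosen in this order.
\begin{enumerate}
\item[P1:] A dispatch link with target $c$ has $T'(0)>0$, and $c\le T(x)\le T(x)+xT'(x)\le c+\eta$ on $[0,3]$.
\item[P2:] A server link has $T_n(C_n)\le H^{-2}$ and $T_n'(C_n)=1$.
\item[P3:] An access link has $T_a(C_a)\le\tau:=\Lambda^{-2}$ and $C_aT_a'(C_a)=\Lambda$.
\end{enumerate}
For P1 take $(c+\eta/2)T_0(bx)/T_0(0)$, with $T_0'(0)>0$ and $b$ small. Let $\sigma\in(0,1]$ be a lower bound on the slopes $T'(0)$ of the dispatch links. For P2 and P3 use Lemma~\ref{lem:wall}. If some member of $\cT$ takes the value $\infty$, we also require $T_a(C_a+\tau)=\infty$.

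\subsection{Equilibria of the network}

\begin{proposition}\label{prop:network}
Fix a labelled tree, a steep family and a compact set $\cA$ of cooperation matrices. There is a sequence of parameter choices, giving networks $G^j_0,\dots,G^j_m$, with two properties.
\begin{enumerate}
\item Each $G^j_t$ has exactly one equilibrium for every $A\in\cA$. Its cost vector $J^j_t(A)$ is bounded uniformly in $j$ and $A$.
\item If $A_j\to A$ in $\cA$ along a subsequence, then every limit point of $J^j_t(A_j)$ is a convex combination of the outcomes of the cheapest available leaves at stage $t$ for $A$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
All estimates are uniform in $t$ and $A\in\cA$. Call a flow \emph{pinned} if $\sum_a|f_a-C_a|\le\frac12$, where the sum is over access links. In a pinned flow, each dispatch link carries less than $3$, and $|f^i_n-Hs^i_n|\le3L$. Take $H\ge4L$ so large that $Hs_n^i\ge6L$ for all $i$ and $n$. There is then $\kappa\ge1$, depending only on the tree and $\cA$, such that every pinned flow has
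\begin{equation}\label{eq:kappa}
\alpha^i_i\in[1/\kappa,\kappa],\qquad(\alpha^i\cdot\bff_n)/H\in[1/\kappa,\kappa].
\end{equation}
Define the \emph{pressure} of server $n$ as $p_n=T_n(f_n)+HT_n'(f_n)$. By \eqref{eq:K} and \eqref{eq:kappa}, pinned flows satisfy
\begin{equation}\label{eq:comparable}
p_n/\kappa\le K^i_n\le\kappa p_n.
\end{equation}

\emph{Step 1: Pressures are bounded at a pinned equilibrium.}
Number the servers so that $p_1\ge\dots\ge p_N$, and let $S=\{1,\dots,k\}$. Suppose that some dispatcher sends flow into $S$ and has a link to a server outside $S$. Comparing its owner's two paths and using \eqref{eq:comparable} gives
\[
p_k\le\kappa\bar c+\kappa^2p_{k+1}.
\]
Suppose instead that there is no such dispatcher, as is always the case for $k=N$. Then the dispatcher of $(n,n')$ sends flow into $S$ only if $n\in S$. Consider a deepest node of $S$. Either it is a leaf, or it has an open arc leaving $S$, whose dispatcher sends nothing into $S$. In both cases at least $2$ units of the nominal load of $S$ are unused. Allowing $1$ for the root and $\frac12$ for the access links,
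\[
\sum_{n\in S}(f_n-C_n)\le-2+1+\tfrac12=-\tfrac12 .
\]
So some $n\in S$ has $C_n-f_n\ge1/(2L)$. By P2 and \eqref{eq:slack}, $p_k\le p_n\le H^{-2}+2L/H\le1$.

Downward induction on $k$ gives $p_n\le P$ for all $n$, where $P$ depends only on the tree and $\cA$. Take $H>P$. Then
\begin{equation}\label{eq:servers}
T_n'(f_n)\le P/H<1,\qquad\text{and so}\quad f_n<C_n .
\end{equation}

\emph{Step 2: Equilibria exist and are pinned.}
Fix $\eta$ and $H$. Say that an equilibrium is \emph{$Q$-bounded} if, on every path of every user $i$, the sum of $K^i_l$ over the links after the access link is at most $\alpha^i_iQ$. We claim that, for fixed $Q$ and large $\Lambda$, every access link of such an equilibrium satisfies
\begin{equation}\label{eq:access}
\begin{gathered}
T_a'(f_a)\ge1,\qquad|f_a-C_a|\le L\tau,\\
T_a(f_a)\le(1+2L\Lambda)\tau .
\end{gathered}
\end{equation}
In particular, the equilibrium is pinned.

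Put $k_a=T_a(f_a)+f_aT'_a(f_a)$, so that $K^i_a=\alpha^i_ik_a$ for the user $i$ of link $a$. Each user has an access link with $f_a\ge C_a$, where $k_a\ge\Lambda$. It also has one with $f_a\le C_a$, where $k_a\le\Lambda+1$. Comparing paths shows that $k_a\ge\Lambda-Q$ on all its access links, and that $k_a\le\Lambda+1+Q\le2\Lambda$ on those it uses.

If $f_a\le C_a$, then $T_a(f_a)\le\tau$ and $C_aT_a'(f_a)\ge\Lambda-Q-1$. Hence $T_a'(f_a)\ge1$, and $C_a-f_a\le\tau$ by \eqref{eq:slack}. If $f_a>C_a$, then $f_a-C_a\le L\tau$, because the deviations from the nominal flows sum to zero. In this case $1\le\Lambda/C_a\le T_a'(f_a)\le2\Lambda$, and convexity gives $T_a(f_a)\le\tau+2\Lambda L\tau$. This proves the claim.

If all members of $\cT$ are finite everywhere, an equilibrium exists. All equilibria are $Q$-bounded for some $Q$ independent of $\Lambda$, because the demands and the costs of the dispatch and server links are already fixed.

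Otherwise, every flow of finite cost has $f_a<C_a+\tau$ for all $a$, and is therefore pinned for large $\Lambda$. By Step 1, every equilibrium is $Q$-bounded with $Q=\bar c+\kappa^2P$. To prove existence, replace each link cost by its tangent line beyond a certain point. This point is $3$ for a dispatch link, $C_n$ for a server link, and the solution of $T_a(x)+xT_a'(x)=3\Lambda$ for an access link. The new costs are finite, of type B, and satisfy P1--P3. By the preceding paragraph, the new game has a pinned equilibrium with $k_a\le2\Lambda$ on used access links, and by Step 1 it has $f_n<C_n$. At this flow the old and new costs and their derivatives agree. So it is an equilibrium of the original game.

In both cases, for large $\Lambda$, an equilibrium exists and all equilibria satisfy \eqref{eq:servers} and \eqref{eq:access}.

\emph{Step 3: The equilibrium is unique.}
Let $\bff$ and $\hat\bff$ be equilibria, and let $\Delta$ denote the value of a quantity at $\hat\bff$ minus its value at $\bff$. Call access and dispatch links \emph{private}, and let $E$ be the sum of $|\Delta f_l|$ over them. Flow conservation gives $\sum_{i,n}|\Delta f^i_n|\le E$. On a private link of user $i$, P1 and \eqref{eq:access} give
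\begin{equation}\label{eq:private}
\Delta K^i_l\,\Delta f_l\ge(\sigma/\kappa)(\Delta f_l)^2 .
\end{equation}
On a server link,
\[
\Delta K^i_n=\alpha^i_i\Delta T_n+(\alpha^i\cdot\hat\bff_n)\Delta T_n'+(\alpha^i\cdot\Delta\bff_n)T_n'(f_n).
\]
The numbers $\Delta T_n$ and $\Delta T_n'$ never have opposite signs, and $q_n:=\Delta p_n$ has the sign of $\Delta f_n$. By \eqref{eq:kappa} and \eqref{eq:servers}, there are $w^i_n\in[1/\kappa,\kappa]$ with
\begin{equation}\label{eq:serverdiff}
|\Delta K^i_n-w^i_nq_n|\le\theta:=PE/H .
\end{equation}

Renumber the servers so that $q_1\ge\dots\ge q_N$. The total load is fixed, so $q_N\le0$. Suppose that $q_k>0$, and let $S=\{1,\dots,k\}$. Then some user $i$ has $\sum_{n\in S}\Delta f^i_n>0$. Decompose the circulation $\Delta f^i$ into simple cycles that traverse links with $\Delta f^i_l>0$ forwards and links with $\Delta f^i_l<0$ backwards. Some cycle enters $d$ by a server link $n\in S$ and leaves it by a server link $n'\notin S$. All its other links are private.

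User $i$ can push a little flow along this cycle at $\bff$, and against it at $\hat\bff$. By \eqref{eq:VI}, the signed sum of $\Delta K^i_l$ along the cycle is at most zero. By \eqref{eq:private}, the private links contribute nonnegative terms. Hence $\Delta K^i_n\le\Delta K^i_{n'}$, and \eqref{eq:serverdiff} yields
\[
q_k\le\kappa^2\max(q_{k+1},0)+2\kappa\theta .
\]
Apply downward induction, and then exchange the two equilibria. We obtain $|q_n|\le P'\theta$ for all $n$, where $P'$ depends only on $\kappa$ and $N$. Thus $|\Delta K^i_n|\le(\kappa P'+1)\theta$.

Adding the inequalities \eqref{eq:VI} for both equilibria gives $\sum_{i,l}\Delta K^i_l\Delta f^i_l\le0$. By \eqref{eq:private} and the Cauchy--Schwarz inequality,
\[
\frac{\sigma E^2}{\kappa L}\le\sum_{i,n}|\Delta K^i_n||\Delta f^i_n|\le\frac{(\kappa P'+1)PE^2}{H}.
\]
Take $H>\kappa L(\kappa P'+1)P/\sigma$, a bound that does not involve $\Lambda$. Then $E=0$, so $\hat\bff=\bff$.

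\emph{Step 4: Passing to the limit.}
Let $\eta_j\to0$, and let $H_j\to\infty$ meet the requirements above. By \eqref{eq:access}, we can take $\Lambda_j$ so large that Step 2 applies and that both $\sum_a|f_a-C_a|$ and the total cost of the access links tend to zero. The cost of server link $n$ is at most $C_nH_j^{-2}$, which also tends to zero. The costs of the dispatch links are bounded by P1. This proves the first assertion.

Let $A_j\to A$. Pass to a subsequence along which the pressures converge, to limits again called $p_n$, and the flows on forward links converge to limits $x_e\in[0,2]$. Put $x_e=0$ on closed arcs. The cost vector converges to $\sum_ec_ex_e\mathbf e_{i(e)}$. Since $T_n(f_n)\to0$ and $\bff_n/H_j\to s_n$, we have $K^i_n\to(\alpha^i\cdot s_n)p_n$.

Let $y_n=\lim(f_n-C_n)\le0$. By P2 and \eqref{eq:slack}, $y_n<0$ implies $p_n=0$. At a leaf $y_n\le-1$, so $p_n=0$. At any other node, $y_n$ is the inflow of $x$ minus its outflow, where the root has inflow $1$. For an open arc $e=(n,n')$ with owner $i$, put
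\[
\delta_e=\alpha^i_ic_e+(\alpha^i\cdot s_{n'})p_{n'}-(\alpha^i\cdot s_n)p_n .
\]
The equilibrium condition at its dispatcher gives $\delta_e\le0$ if $x_e>0$, and $\delta_e\ge0$ if $x_e<2$.

We claim that $x_e>0$ implies $p_n>0$, and argue upwards from the leaves. If $n'$ is a leaf, then $c_e>0$. If not, then $y_{n'}\le0$ shows that an arc out of $n'$ carries flow, so $p_{n'}>0$ by induction. In both cases $\delta_e\le0$ gives $p_n>0$.

Thus every node with positive outflow has $y_n=0$. So does every non-leaf with zero outflow, because $y_n\le0$. Hence $x$ is a unit flow from the root to the available leaves, and the limiting cost vector is the corresponding convex combination of their outcomes. In particular $x_e\le1$. So $\delta_e\ge0$ on all open arcs, with equality on those that carry flow. By \eqref{eq:price}, the pressure at the root is at most $\Pi_v(A)$ for every available leaf $v$, with equality if $v$ receives flow.
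\end{IEEEproof}

\begin{IEEEproof}[Proof that (c) implies (b) in Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:network} to the tree of Proposition~\ref{prop:select}. Suppose that, for some $t$ and infinitely many $j$, there is $A_j\in\cA$ with $\|J^j_t(A_j)-\Phi_t(A_j)\|\ge3\varepsilon$. Along a subsequence, $A_j\to A$ and the cost vectors converge. By the two propositions, their limit is within $2\varepsilon$ of $\Phi_t(A)$. This contradicts the continuity of $\Phi_t$. So for large $j$ the error is below $3\varepsilon$ for all $t$ and $A$.
\end{IEEEproof}

\begin{remark}
For the delays $a/(C-x)$, conditions P2 and P3 can be met with every small enough $a$, and P1 with an interval of values of $a$. So the weights can be taken rational, with a common denominator $\nu$. Replace each link by $\nu a$ links in series with delay $1/(C-x)$. This multiplies all costs by $\nu$. Up to this common factor, and with longer paths, the same maps are thus realized with unweighted M/M/1 delays.
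\end{remark}

\section{Mixed equilibrium}\label{sec:mixed}

In a mixed equilibrium \cite{harker,azad}, the \emph{group users} $1,\dots,I$ share the network with a continuum of \emph{individual users}. We give the individuals the index $0$, a source of their own and the total cost $J^0$. They use only paths of least delay. Group user $i$ minimizes $\sum_{k=0}^I\alpha^i_kJ^k$, where $\alpha^i$ is a probability vector on $\{0,\dots,I\}$ with $\alpha^i_i>0$.

\begin{thm}\label{thm:mixed}
Let $I\ge1$, and let $\cA$ be a compact set of such $I\times(I+1)$ matrices. All continuous maps $\Phi_0,\dots,\Phi_m:\cA\to[0,\infty)^I$ are realizable as the costs of the group users at the unique mixed equilibrium, by load balancing networks with linear and exponential link costs.
\end{thm}

\begin{IEEEproof}
Let the vectors $s_n$ have $I+1$ coordinates, and allow arcs of zero delay with owner $0$. On such an arc, replace \eqref{eq:price} by $\pi_n=\pi_{n'}$. We first check that Proposition~\ref{prop:network} remains true for the costs of the group users.

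Build the same network, with exponential costs on the private links of the group users and with
\[
T_n(x)=H^{-2}\exp\big(H^2(x-C_n)\big).
\]
Then P2 holds and $p_n=(1+H^3)T_n(f_n)$. Define $K^0_l=(1+H^3)T_l(f_l)$ for every link. The condition on the individuals is exactly \eqref{eq:VI} for $i=0$, and $K^0_n=p_n$. Give their private links linear costs such that $K^0_l=\eta(1+f_l)/4$ on dispatch links and $K^0_a=1+\Lambda f_a/C_a$ on access links. Take $\sigma\le\eta/4$.

Step 1 is unchanged, since \eqref{eq:comparable} holds for $i=0$. In Step 2 all costs are finite, so an equilibrium exists, and the marginal costs after the access links have a bound $Q$ independent of $\Lambda$. The group users satisfy \eqref{eq:access}. For the individuals, the same comparison of paths gives $|f_a-C_a|\le QC_a/\Lambda$. In Step 3, \eqref{eq:private} holds for $i=0$, and so does \eqref{eq:serverdiff}, with $w^0_n=1$. Step 4 applies with $1$ in place of $\alpha^i\cdot s_n$ for $i=0$. The cost of the individuals' access links need not vanish, but it enters only $J^0$.

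Now the relay $(i,0,s)$ multiplies the price by $\alpha^i\cdot s$, and $(0,i,s)$ divides it by the same amount. Lemma~\ref{lem:dense} holds in every dimension. So the logarithm of the product over relays can approximate any sum $\sum_ig_i(\alpha^i)$ of continuous functions. Make the maps $\Phi_t$ positive by adding a small constant, and repeat the proof of Proposition~\ref{prop:select} with
\[
\ell_{u,B}(A)=\log\big(\dg A\cdot\Phi_u(B)\big)+M\Big(\sum_i\|\alpha^i-\beta^i\|-u\Big).
\]
Here $X=t-u+\sum_i\|\alpha^i-\beta^i\|$ is positive on all of $Z$. So \eqref{eq:margin} holds without any condition on the maps, and the rest of the argument is unchanged.
\end{IEEEproof}

\section{Bounded elasticity and parallel links}\label{sec:limits}

We finally show that both steepness and the topology matter. Write $\mathcal C(\bff)=\sum_lf_lT_l(f_l)$ for the total cost.

\subsection{Bounded elasticity}

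\begin{proposition}\label{prop:bounded}
If the family $\cT$ is not steep, then some map satisfying \eqref{eq:law} is not realizable by networks with costs in $\cT$.
\end{proposition}

\begin{IEEEproof}
We use a standard estimate; sharp versions are in \cite{rs}. Let the elasticity be at most $\nu$, and put $\mu=2+2\nu$. For a selfish equilibrium $\bff$ and any flow $\mathbf g$, \eqref{eq:VI} gives $\mathcal C(\bff)\le\frac\mu2\sum_lg_lT_l(f_l)$. On each link, either $g_l\le f_l/\mu$ or $T_l(f_l)\le\mu^\nu T_l(g_l)$. Hence $\mathcal C(\bff)\le\mu^{\nu+1}\mathcal C(\mathbf g)$. So for $R>\mu^{\nu+1}$ we cannot realize $R\one$ at the identity together with $\one$ at $U_{\one/I}$.
\end{IEEEproof}

\subsection{Parallel links network topology}

Let all users share one source, joined to $d$ by parallel links. For a cooperation matrix $A$, define the matrix $W$ by $W_{ik}=\alpha^i_k/\alpha^i_i$, and put
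\[
b=\max_{i,k}W_{ik},\qquad\omega=\min_{s\in\bS}\ \max_{i:\,s_i>0}(Ws)_i .
\]
The minimum is attained, by lower semicontinuity, and $1/I\le\omega\le1\le b$.

\begin{thm}\label{thm:parallel}
On parallel links with type-B costs, every equilibrium has total cost at most $b/\omega$ times the optimum. If $b=1$, the supremum of this ratio over link costs, demands and equilibria is exactly $1/\omega$.
\end{thm}

\begin{IEEEproof}
Let $\bff$ be an equilibrium. Put $M_l=T_l(f_l)+f_lT_l'(f_l)$ and $\mu=\min_lM_l$. If $f_l>0$, then taking $s=\bff_l/f_l$ shows that some user $i$ of link $l$ has $K^i_l\ge\alpha^i_i\omega M_l$. On every link $l'$ we have $K^i_{l'}\le\alpha^i_ibM_{l'}$. So $M_l\le(b/\omega)\mu$ on used links.

For another flow $\mathbf g$, put $h_l=\min(f_l,g_l)$, $\mathcal C_0=\sum_lh_lT_l(h_l)$ and $y=\sum_l(f_l-h_l)=\sum_l(g_l-h_l)$. Convexity of $xT_l(x)$ gives
\[
\mathcal C(\bff)\le\mathcal C_0+(b/\omega)\mu y,\qquad\mathcal C(\mathbf g)\ge\mathcal C_0+\mu y .
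\]
This proves the upper bound.

For the lower bound, let $s$ attain $\omega$, take $r^i=s_i$, and let $\tau>0$ be small. Use two links. Let $T_1$ be affine on $[1-\tau,\infty)$ with $T_1(1-\tau)=\tau^2$ and $T_1(1)=\tau$. Continue it to the left by the exponential with the same value and slope. Let $T_2(x)=\omega+2\tau+\tau x$. When all traffic is on link 1, every user with $s_i>0$ has $K^i_1\le\alpha^i_i(\tau+\omega)<K^i_2$. So this flow is an equilibrium, of cost $\tau$. Moving $\tau$ units to link 2 gives cost at most $\tau(\omega+4\tau)$. The ratio is therefore at least $1/(\omega+4\tau)$.

Users with $s_i=0$ can be given small positive demands and placed at an equilibrium among themselves, with the other users held on link 1. If these demands are small enough, the strict inequalities persist and the two costs change arbitrarily little.
\end{IEEEproof}

If $W$ is symmetric, then $\omega=\min_{s\in\bS}s\cdot Ws$. Indeed, $s\cdot Ws$ is an average of the numbers $(Ws)_i$ over the support of $s$, and these numbers are equal at a minimizer of the quadratic form. Two cases are worth recording.

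Suppose that each user values every other user's cost at a fraction $\beta\in[0,1]$ of its own. The price of anarchy is then $1/(\beta+(1-\beta)/I)$. This joins the bound $I$ for selfish users \cite{harks11} to the non-atomic bound $1/\beta$ of \cite{ck}. By Corollary~\ref{cor:harm}, no finite bound holds in load balancing networks for any $\beta\in(0,1)$.

Suppose instead that each user values its neighbours in an undirected graph as itself and ignores the others. The Motzkin--Straus theorem \cite{ms} states that $\min_{s\in\bS}s\cdot Ws$ is then the reciprocal of the independence number of the graph. So the price of anarchy on parallel links equals that number.

\section{Concluding remarks}\label{sec:conclusion}

We have characterized, up to uniform approximation, how the costs at a unique equilibrium can depend on the degrees of cooperation and on added links. In load balancing networks with steep delays, the optimality of unanimous users is the only restriction. Thus uniqueness, convexity and M/M/1 delays together give no guarantee that partial cooperation helps, or that it does only bounded harm. Such a guarantee needs a further hypothesis, for example on the elasticity, the topology or the size of the network.

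Three questions remain open. Our construction needs each user to put some weight on itself, so it does not cover pure altruism. It gives the users separate sources, and we do not know which maps are realizable with a common source. Finally, we have not estimated how many servers are needed for a given accuracy.

\end{document}
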